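# Large-scale Bundle Size Pricing: The Value of a Menu and the Gap to the Optimal Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm sells $N$ items with a common marginal cost $c>0$ to an additive customer with i.i.d. valuations. Abdallah, Asadpour and Reed showed that a single bundle size earns a $1-o(1)$ fraction of the first-best profit. We determine how much the best single size loses against the optimal randomized mechanism. We assume that the valuation density is smooth and positive from the cost upward and satisfies exponential moment conditions. The loss is then $N^{\max\{\gamma,\gamma'\}+o(1)}$, for two exponents below $1/2$ that we identify. When an efficiency index of the distribution exceeds $1/2$, as it does for exponential valuations at every cost, the loss is asymptotic to $CN^{\gamma}/\log N$ with an explicit constant $C$. In that case a menu of bundle sizes recovers all but a vanishing fraction of the loss, and order $\sqrt{\log N}$ sizes are necessary and sufficient to recover any fixed fraction in $(0,1)$.

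## 1. Introduction

Firms with large catalogs often charge for the number of items and let the customer pick them. This is bundle size pricing (BSP). Such a firm must decide how many sizes to list, and whether a more elaborate mechanism would earn more.

Abdallah et al. (2021) gave a first answer for $N$ items with i.i.d. valuations and a common marginal cost. By their Theorem 1, one size earns the first-best profit up to $o(N)$. (Theorem numbers refer to their version of January 2017.) At that precision, a single size, a menu of sizes, a two-part tariff and the optimal mechanism cannot be told apart.

We sharpen their theorem enough to separate these policies. Our assumptions are stronger than theirs: the density is smooth and positive from the cost upward, and two exponential moments are finite (Assumptions 1 and 2). Under these assumptions we obtain three results.

First, we find the exact exponent of the gap between the best single size and the optimal mechanism, which may use lotteries. It lies strictly between $0$ and $1/2$ and depends on the distribution. The best cost-based two-part tariff has the same gap, up to a power of $\log N$.

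Second, when an efficiency index $\mathcal E$ of the distribution exceeds $1/2$, we find the gap with its constant and show that an explicit menu of sizes asymptotically closes it. For example, take unit exponential valuations and $c=\log 2$. The optimal mechanism and the optimal BSP policy then both beat the best single size by
$$(1+o(1))\,\frac{\sqrt2\,(N/6\pi)^{1/4}}{\log N}.$$
The threshold $1/2$ is sharp for our formula: below it, the gap is larger by a power of $N$.

Third, when $\mathcal E>1/2$, order $\sqrt{\log N}$ sizes are necessary and sufficient to recover a fixed fraction of the gap.

## 2. Related Literature

Bakos and Brynjolfsson (1999) showed that a pure bundle of many costless goods extracts almost all surplus. Armstrong (1999) proved the analogue with costs for a two-part tariff, and Ma and Simchi-Levi (2015) gave further guarantees for an equivalent scheme. Hitt and Chen (2005) and Chu et al. (2011) studied BSP before the large-scale analysis of Abdallah et al. (2021). Theorem 6 of the last paper shows that, at zero cost, the best pure bundle falls short of first best by $(1+o(1))\sigma\sqrt{N\log N}$.

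The closest comparison with optimal mechanisms is by Frick et al. (2026). They fix the set of goods, let the seller's information become precise, and show that pure bundling approaches first best at the optimal rate. Our Theorem 2 implies an analogous statement for many goods with costs, and it also identifies the polynomially smaller term at which a single size stops being optimal. Chen (2026) gives sufficient conditions for quantity-based menus to be exactly optimal. For binary valuations, Lin et al. (2026) find the loss at which one bundle price stops sufficing. We know of no earlier determination of the gap studied here.

Several of our tools are borrowed. Dual vector fields come from Rochet and Choné (1998), Daskalakis et al. (2017) and Cai et al. (2016). Our main flow adapts the integration along rays of Armstrong (1996), and the leave-one-out expansion is from Stein (1972). Oi (1971) and Schmalensee (1981) explain why a unit price above cost pays when marginal customers buy less than average ones. We optimize that price pointwise as in Mussa and Rosen (1978). Profitable lotteries appear in Thanassoulis (2004) and Manelli and Vincent (2006).

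## 3. Bundle Size Pricing with a Single Size

A risk-neutral customer has additive, nonnegative, i.i.d. valuations $X_1,\dots,X_N$. Each item costs the firm $c>0$ to supply. All profits are per customer.

**Assumption 1.** *The valuation $X$ has a density $f$ that is continuous and positive at $c$, and $\mathbb E e^{sX}<\infty$ for some $s>0$.*

Let $V(k)$ be the sum of the $k$ highest valuations. Under BSP the customer picks an offered size $k$ that maximizes $V(k)$ minus its price, or buys nothing. We compare the following suprema of expected profit.

- $\mathrm{BSP}_N(m)$ is taken over menus of at most $m$ sizes, and $\mathrm{BSP}_N=\mathrm{BSP}_N(N)$.
- $\mathrm{TP}_N$ is taken over tariffs that charge an entry fee and sell items at cost.
- $\mathrm{OPT}_N$ is taken over all incentive compatible, individually rational mechanisms, including randomized ones.

Put $Y=(X-c)^+$, $I=1\{X>c\}$, $S=\sum_iY_i$, $K=\sum_iI_i$ and $f_c=f(c)$. Let
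$$\mu=\mathbb EY,\quad \sigma^2=\operatorname{Var}Y,\quad q=\mathbb EI,\quad \tau^2=q(1-q),\quad \rho=\operatorname{Corr}(Y,I),\quad \bar\rho=\sqrt{1-\rho^2}.$$
Then $0<\rho<1$, and the first-best profit is $N\mu$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For large $N$ define
$$t=\sqrt{\log\frac{N\mu^2}{2\pi\sigma^2}},\qquad p=N\mu-\sigma\sqrt N\,t,\qquad G_N=N\mu\,\Phi(t)-\sigma\sqrt N\,t .$$
Note that $\phi(t)=\sigma/(\mu\sqrt N)$. All proofs are in the Appendix.

**Proposition 1.** *Under Assumption 1, $\mathrm{BSP}_N(1)\le \mathrm{TP}_N$, and both equal $G_N+O(\log^3N)$.*

## 4. Bundle Size Pricing with a Menu of Sizes

Define
$$\gamma=\frac{\rho^2}{1+\rho^2},\qquad 
\Gamma_N=\frac{\tau^2(1+\rho^2)^2}{2f_c\,\rho^2\sqrt{1-\rho^4}}\cdot\frac1{t^2}\left(\frac{N\mu^2}{2\pi\sigma^2}\right)^{\gamma}.$$

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) For every $\eta>0$ there is $C_\eta$ such that $\mathrm{BSP}_N(C_\eta\sqrt{\log N})\ge G_N+(1-\eta)\Gamma_N$ for all large $N$.*

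*(b) There is $c_0>0$ such that $\mathrm{BSP}_N(2)\ge G_N+c_0\Gamma_N/\sqrt{\log N}$ for all large $N$.*

The intuition is that customers who barely decline to buy want unusually few items. The normalized demand $Z_0=(K-Nq)/(\tau\sqrt N)$ has approximate density $\phi$ in the population. Among customers with $S=p$, its approximate density is
$$\nu(x)=\bar\rho^{-1}\phi\big((x+\rho t)/\bar\rho\big).$$
Suppose a customer with $Z_0=x$ faces the marginal price $c+\epsilon(x)$. Added participation is worth about $\tau\sqrt N\int\epsilon F_\nu$, where $F_\nu$ is the distribution function of $\nu$. The distortion costs about $\frac12Nf_c\int\epsilon^2\phi$. Optimizing pointwise leads to
$$\lambda=\frac{\rho t}{1+\rho^2},\qquad x_*=-2\lambda,\qquad \epsilon^*(x)=\frac{\tau\,\nu(x)}{f_c\lambda\sqrt N\,\phi(x)} .$$

The proofs use two facts about these quantities. Completing the square gives the exact identity
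$$\tfrac12Nf_c\,\epsilon^*(x)^2\phi(x)=\frac{\tau^2\nu(x)^2}{2f_c\lambda^2\phi(x)}=\Gamma_N\,\phi_*(x-x_*),\tag{1}$$
where $\phi_*$ is the centered normal density with variance $\bar\rho^2/(1+\rho^2)$. Also, uniformly for bounded $x-x_*$,
$$(\log\nu)'\sim\lambda,\qquad(\log\phi)'\sim2\lambda,\qquad F_\nu\sim\nu/\lambda,\qquad \epsilon^*=N^{-\kappa+o(1)},\tag{2}$$
where $\kappa=\bar\rho^2/(2(1+\rho^2)^2)\in(0,1/2)$.

## 5. Bundle Size Pricing versus the Optimal Mechanism

### 5.1. The Optimality Gap

**Assumption 2.** *The density $f$ is positive and continuously differentiable on $[c,\infty)$, and $\mathbb E\big[e^{s(X-c)|f'(X)|/f(X)};X>c\big]<\infty$ for some $s>0$.*

Let $Y_+$ have the law of $X-c$ given $X>c$. Define
$$\mathcal E=\frac{(\mathbb EY_+)^2}{\operatorname{Var}Y_+}\;\inf_g\frac{\operatorname{Var}g(Y_+)}{\big(\mathbb E[Y_+g'(Y_+)]\big)^2},\qquad \gamma'=1-\frac1{2(1-\mathcal E\bar\rho^2)} .$$
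The infimum is over convex functions $g$ with finitely many linear pieces and $\mathbb E[Y_+g'(Y_+)]>0$. Thus $\mathcal E\le1$ is the efficiency of the sample mean for detecting a change of scale in $Y_+$, relative to the best convex statistic. We have $\gamma'<\gamma$ exactly when $\mathcal E>1/2$, and $\gamma'>\gamma$ exactly when $\mathcal E<1/2$.

We now state the main result.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) We have $0<\max\{\gamma,\gamma'\}<1/2$ and*
$$\mathrm{OPT}_N-\mathrm{BSP}_N(1)=N^{\max\{\gamma,\gamma'\}+o(1)} .$$

*(b) If $\mathcal E>1/2$, then*
$$\mathrm{OPT}_N=G_N+(1+o(1))\Gamma_N\qquad\text{and}\qquad \mathrm{BSP}_N=G_N+(1+o(1))\Gamma_N .$$

By part (a) and Proposition 1, the optimal mechanism and the best single size both fall short of first best by $\sigma\sqrt N\,(t+t^{-1}+O(t^{-3}))$. The exponent $\gamma$ comes from screening on the number of items wanted. The exponent $\gamma'$ comes from lotteries that screen on the dispersion of valuations.

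### 5.2. The Number of Sizes

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $\mathcal E>1/2$. If $1\le m_N=o(\sqrt{\log N})$, then $\mathrm{BSP}_N(m_N)=G_N+o(\Gamma_N)$.*

In this regime, the number of sizes in Theorem 1(a) therefore has the best possible order.

### 5.3. Special Cases

Let $\psi_0(y)=-1-yf'(c+y)/f(c+y)$. The proof of Lemma C1 shows that $\mathbb E[Y_+g'(Y_+)]=\operatorname{Cov}(\psi_0(Y_+),g(Y_+))$. By Cauchy–Schwarz,
$$\mathcal E\ \ge\ \frac{(\mathbb EY_+)^2}{\operatorname{Var}Y_+\cdot\mathbb E\psi_0(Y_+)^2},\tag{3}$$
with equality when $\psi_0$ is convex.

For exponential valuations and any $c>0$, this gives $\mathcal E=1$. Here $\gamma=(1-q)/(3-2q)$, which takes every value in $(0,1/3)$ as the cost varies.

If $f(c+y)\propto e^{-y^r}$ for $y\ge0$, with $r\ge1$, then $\mathcal E=(\mathbb EY_+)^2/(r\operatorname{Var}Y_+)$. For $r=2$ this is $1/(\pi-2)\approx0.88$. For $r>6$ it is below $1/2$, because a decreasing density on $[0,\infty)$ satisfies $(\mathbb EY_+)^2\le3\operatorname{Var}Y_+$. Both regimes therefore occur.

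## 6. Conclusion

Under Assumptions 1 and 2, a single size approaches first best at the optimal rate but loses a power of $N$ against the optimal mechanism. When $\mathcal E>1/2$, a short menu of sizes recovers almost all of this loss. When $\mathcal E\le1/2$ we obtain only the exponent, and when $\mathcal E<1/2$ we do not know whether BSP attains it. Our upper bound does not cover bounded supports, heavy tails or heterogeneous costs.

# Appendix

Constants may depend on $f$, $c$ and fixed auxiliary parameters, but not on $N$ or the mechanism. An event is *overwhelming* if it fails with probability $O(N^{-j})$ for every $j$. We write
$$w(\theta)=\mathbb E[X-c;\,X>\theta],\qquad \Delta(\epsilon)=\mu-w(c+\epsilon).$$
Then $\Delta\ge0$, and $\Delta(\epsilon)\sim f_c\epsilon^2/2$ as $\epsilon\to0$.

## A. Proofs of Section 3

The first lemma is a classical type of estimate (compare von Bahr 1967).

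**Lemma A1.** *Let $Z$ be $N^{-1/2}$ times a sum of $N$ or $N-1$ independent copies of a fixed centered vector with identity covariance and a finite exponential moment. Let $\mathcal Z$ be standard normal, and fix $A$. Uniformly over convex Borel sets $B$ at distance $d\le A\sqrt{\log N}$ from the origin,*
$$\mathbb P(Z\in B)=\mathbb P(\mathcal Z\in B)+O\big(N^{-1/2}(\log N)^{3/2}e^{-d^2/2}\big).$$
*Moreover, $\mathbb P(|Z|\ge d)\le N^{o(1)}e^{-d^2/2}$ uniformly for such $d$, and $\mathbb E[e^{|Z|^2/2};|Z|\le A\sqrt{\log N}]\le N^{o(1)}$.*

*Proof.* Put $\varepsilon=N^{-1/2}(\log N)^{3/2}$, and let $y$ be the point of $\bar B$ nearest the origin. Tilting the law by $e^{y\cdot Z}$ gives
$$\mathbb P(Z\in B)=\mathbb E[e^{y\cdot Z}]\,e^{-d^2}\,\tilde{\mathbb E}\big[e^{-y\cdot(Z-y)}1_B(Z)\big].$$
Expanding the cumulant generating function shows that $\mathbb Ee^{y\cdot Z}=e^{d^2/2}(1+O(\varepsilon))$. It also shows that the tilted $Z$ has mean $y+O(\varepsilon)$ and covariance $\mathrm{Id}+O(\varepsilon)$. The tilted summands are i.i.d. with bounded third moments.

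The multivariate Berry–Esseen theorem (Bentkus 2003) gives a normal approximation error of $O(N^{-1/2})$ on convex sets in this situation. The last integrand lies in $[0,1]$ and has convex superlevel sets. Its tilted mean is therefore within $O(\varepsilon)$ of its mean under the law of $y+\mathcal Z$. Comparing with the same identity for $\mathcal Z$ proves the first claim.

For each $\eta>0$, the set $\{|z|\ge d\}$ is covered by a bounded number of half-spaces at distance $(1-\eta)d$. This gives the second claim. Summing over shells of unit width gives the third. ∎

**Lemma A2.** *Uniformly for small $\epsilon\ge0$, with $k=\lfloor N\,\mathbb P(X>c+\epsilon)\rfloor$, we have with probability $1-O(N^{-3})$ that*
$$V(k)-ck=S-N\Delta(\epsilon)-\epsilon(K-Nq)+O\big(\log N+\sqrt{N\epsilon^3\log N}\big).$$

*Proof.* Let $\theta=c+\epsilon$. Let $K_\theta$ count the valuations above $\theta$, and let $X_{[k]}$ be the $k$th highest valuation. Then
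$$0\le\sum_i(X_i-\theta)^+-\big(V(k)-k\theta\big)\le|K_\theta-k|\,|X_{[k]}-\theta| .$$
The density is bounded below near $c$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the two factors are $O(\sqrt{N\log N})$ and $O(\sqrt{\log N/N})$ with the required probability.

Next, $(X-\theta)^+=Y-\epsilon I+(\theta-X)1\{c<X\le\theta\}$. The last term lies in $[0,\epsilon]$, has variance $O(\epsilon^3)$, and has mean $\epsilon\,\mathbb P(c<X\le\theta)-\Delta(\epsilon)$. Apply Bernstein's inequality to its sum, and use $k\epsilon=N\epsilon\,\mathbb P(X>\theta)+O(1)$. ∎

*Proof of Proposition 1.* A tariff with fee $P$ earns $P\,\mathbb P(S\ge P)$. Since $V(k)-ck\le S$, we have $\mathrm{BSP}_N(1)\le\mathrm{TP}_N$. Lemma A1 gives
$$p\,\mathbb P(S\ge p)=G_N+O(\log^2N).\tag{A1}$$
Offer the size $k_0=\lfloor Nq\rfloor$ at the price $ck_0+p-\log^2N$. By Lemma A2 with $\epsilon=0$, this earns at least $G_N-O(\log^2N)$.

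To bound $\mathrm{TP}_N$, write the fee as $N\mu-\sigma\sqrt Nx\geq 0$.

- If $x\ge t+1$, the fee is below $G_N$, since $G_N\ge p-\sigma\sqrt N/t$.
- If $x\le t-1$, the shortfall from $N\mu$ is at least $p\,\mathbb P(p\le S<p+\sigma\sqrt N)$. This has order $\sqrt Ne^t/t$, which exceeds $N\mu-G_N$.
- If $|x-t|\le1$, Lemma A1 shows that the shortfall is $(1+O(N^{-1/2}\log^2N))\,[\sigma\sqrt Nx+N\mu(1-\Phi(x))]$. The bracket is convex and is minimized at $x=t$, where it equals $N\mu-G_N=O(\sqrt{N\log N})$.

Hence $\mathrm{TP}_N\le G_N+O(\log^3N)$. ∎

## B. Proofs of Section 4

*Proof of Theorem 1.* **The menu.** Fix a small $\eta>0$. Take points $x_1>\dots>x_m$, spaced $\eta/\lambda$ apart and within a bounded distance of $x_*$. Set $x_{m+1}=-\infty$, $\epsilon_0=0$ and $\epsilon_j=\epsilon^*(x_j)$. By (2), both $\epsilon_j$ and $\epsilon_j-\epsilon_{j-1}$ equal $N^{-\kappa+o(1)}$ for $j\ge1$. Define
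$$r_j(x)=\tau\sqrt N\sum_{l=1}^j(\epsilon_l-\epsilon_{l-1})(x_l-x),\qquad r=\max_{0\le j\le m}r_j .$$
Put $\epsilon(x)=\epsilon_j$ on $(x_{j+1},x_j]$. Then $r(x)=\tau\sqrt N\int_x^{x_1}\epsilon$ for $x\le x_1$.

For $j=0,\dots,m$, offer the size $k_j=\lfloor N\,\mathbb P(X>c+\epsilon_j)\rfloor$ at the price
$$ck_j+p-\log^2N-N\Delta(\epsilon_j)-r_j(0).$$
Since $r_j(0)\le0$, the expected profit is at least
$$(p-\log^2N)\,\mathbb P(\text{purchase})-N\sum_{j\ge1}\Delta(\epsilon_j)\,\mathbb P(\text{size }k_j\text{ is chosen}).\tag{B1}$$

Fix $\delta>0$ with $2\delta<\min\{\kappa/2,\,1/2-\kappa,\,\gamma\}$, and put $e_N=N^{1/2-\kappa-2\delta}$. By Lemma A2, with probability $1-O(N^{-2})$ the customer's surplus from each size $k_j$ is
$$S-p+\log^2N+r_j(Z_0),$$
up to an error that is at most $e_N$, and is $O(\log N)$ for $j=0$. The exceptional event changes the estimates below by $o(1)$, so we argue outside it.

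**The distortion.** A customer who chooses $k_j$ with $j\ge1$ prefers it to the adjacent sizes. This forces $x_{j+1}-N^{-\delta}\le Z_0\le x_j+N^{-\delta}$. By Lemma A1, the subtracted term in (B1) is at most $(1+o(1))\frac12Nf_c\int_{-\infty}^{x_1}\epsilon^2\phi$.

**The added customers.** Every customer with $S\ge p$ buys. So does every customer in the disjoint event
$$\mathcal B=\{x_m-1\le Z_0\le x_1,\ \ p-r(Z_0)+e_N<S<p\}.$$
In the coordinates $(Z_0,(S-N\mu)/(\sigma\sqrt N))$, this event is a disjoint union of $m=O(t)$ convex sets. On them the second coordinate is within $N^{-\kappa+o(1)}$ of $-t$. The approximating normal density is therefore $(1+o(1))\phi(t)\nu(x)$, and $\nu(x)=N^{o(1)}\nu(x_*)$. Since $p\phi(t)\sim\sigma\sqrt N$, Lemma A1 gives
$$p\,\mathbb P(\mathcal B)\ge(1-o(1))\int_{x_m-1}^{x_1}r\nu-N^{o(1)}e_N\,\nu(x_*).$$
By (1) and (2), $\nu(x_*)=N^{\kappa-1/2+o(1)}\Gamma_N$, so the last term is $O(N^{-\delta}\Gamma_N)$.

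Now exchange the order of integration in $\int r\nu$. For $x_m-\frac12\le y\le x_1$, (2) gives
$$\tau\sqrt N\int_{x_m-1}^y\nu\ \sim\ \tau\sqrt N\,\nu(y)/\lambda=Nf_c\,\epsilon^*(y)\phi(y).$$
Together with (A1), this shows that the profit exceeds $G_N$ by at least
$$(1-o(1))Nf_c\int_{x_m-1/2}^{x_1}\epsilon\,\epsilon^*\phi\;-\;(1+o(1))\frac{Nf_c}2\int_{-\infty}^{x_1}\epsilon^2\phi\;-\;O(N^{-\delta}\Gamma_N).\tag{B2}$$

**Part (a).** Take $x_1=x_*+A$ and $m=\lceil2A\lambda/\eta\rceil+1$. On $[x_m,x_1]$ we have $e^{-2\eta}\epsilon^*\le\epsilon\le\epsilon^*$. The part of the second term below $x_m$ is $O(\Gamma_N/\lambda)$. By (1), expression (B2) is at least
$$\big(2e^{-2\eta}-1-o(1)\big)\,\Gamma_N\int_{-A}^A\phi_* .$$
Taking $A$ large and $\eta$ small proves (a).

**Part (b).** Take $m=1$ and $x_1=x_*$. By (2), the two integrals in (B2) are asymptotic to $\epsilon_1^2\phi(x_*)/\lambda$ and $\epsilon_1^2\phi(x_*)/(2\lambda)$. Hence (B2) equals $(\frac32\phi_*(0)+o(1))\Gamma_N/\lambda$. ∎

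## C. Proofs of Section 5

Assumptions 1 and 2 hold throughout. We use the identities $\mu=q\,\mathbb EY_+$ and $\sigma^2\bar\rho^2=q\operatorname{Var}Y_+$.

### C.1. A One-item Problem

**Lemma C1.** *We have $\mathcal E>0$. For every $\delta>0$ there is a function $\psi(X)$, bounded near $c$ and with a finite exponential moment, such that*
$$\mathbb E\psi=\mathbb E[\psi I]=0,\qquad\mathbb E[\psi Y]=\mu,\qquad \mathbb E[\psi\,(X-\theta)^+]\ge w(\theta)^+\ \text{ for all }\theta\ge0,$$
*and such that $a=\mu/(\sigma\|\psi\|_2)$ satisfies $a^2\ge\mathcal E\bar\rho^2-\delta$.*

*Proof.* Let $f_+$ be the density of $Y_+$, and work in $L^2(f_+)$. The function $yf_+(y)$ has the integrable derivative $-\psi_0f_+$. It therefore has a limit at infinity, which is zero because $f_+$ is integrable. Hence $\mathbb E[\psi_0(Y_+);Y_+>y]=yf_+(y)$ for $y\ge0$. It follows that $\psi_0$ is centered and that $\langle\psi_0,g\rangle=\mathbb E[Y_+g'(Y_+)]$ for Lipschitz $g$. This proves (3), and so $\mathcal E>0$.

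Let $\mathcal C$ be the convex cone of functions $\varphi''/f_+$ with $0\le\varphi\in C_c^\infty(0,\infty)$. Such a function is bounded and orthogonal to the affine functions. Its inner product with $(\,\cdot-y)^+$ is $\varphi(y)\ge0$.

Let $g_*$ be the element of least norm in the closure of $\psi_0+\mathcal C$. It is centered. It is nonzero, because its inner product with the identity function is $\mathbb EY_+$. Minimality gives $\langle g_*,\psi_0\rangle\ge\|g_*\|^2$. It also gives $\int g_*\varphi''\ge0$ for all $\varphi$ as above, so $g_*$ is convex on $(0,\infty)$.

Maxima of finitely many tangent lines of $g_*$ converge to $g_*$ in $L^2(f_+)$, by dominated convergence. Using them in the definition of $\mathcal E$ yields
$$\mathcal E\le\frac{(\mathbb EY_+)^2}{\operatorname{Var}Y_+\,\|g_*\|^2}.$$

Choose $\psi_+\in\psi_0+\mathcal C$ with norm close to $\|g_*\|$, and set $\psi(x)=\psi_+(x-c)1\{x>c\}$. Since $\|\psi\|_2^2=q\|\psi_+\|^2$, the bound on $a$ follows. For $\theta\ge c$, the identities above give $\mathbb E[\psi(X-\theta)^+]\ge w(\theta)\ge0$. For $\theta<c$, the left side equals $\mu\ge w(\theta)^+$. ∎

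Fix a small $\delta>0$ and such a $\psi$. Put $\xi_0=(I-q)/\tau$ and $\xi_1=\psi/\|\psi\|_2$. By Gram–Schmidt, extend these to a centered orthonormal triple $\xi=(\xi_0,\xi_1,\xi_2)$ with
$$Y-\mu=\sigma\,\mathbf n\cdot\xi,\qquad \mathbf n=(\rho,a,b),\qquad b\ge0,\qquad a^2+b^2=\bar\rho^2 .$$
If $b=0$, choose $\xi_2$ bounded. Then $\xi$ is bounded near $c$ and has a finite exponential moment. For $H=(H_0,H_1,H_2)\in\mathbb R^3$ and $\theta\in[0,\infty]$, define
$$\Lambda_\theta(H)=w(\theta)-\mathbb E\big[(H\cdot\xi)(X-\theta)^+\big].$$
The second term is $O(|H|)$, uniformly in $\theta$.

**Lemma C2.** *(i) If $H=\frac{\mu h}{\sigma a}(0,1,0)$ with $h\ge0$, then $\sigma\mathbf n\cdot H=\mu h$ and $\Lambda_\theta(H)\le\mu(1-h)^+$.*

*(ii) As $H\to0$, uniformly in $\theta=c+\epsilon$,*
$$\Lambda_\theta(H)\le\mu-\sigma\mathbf n\cdot H+\Big(\tau H_0\epsilon-(1-o(1))\tfrac12f_c\epsilon^2\Big)^+ ,$$
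*where the last term is read as zero for $\theta=\infty$.*

*Proof.* In (i) we have $H\cdot\xi=h\psi$, so $\Lambda_\theta(H)\le(1-h)w(\theta)^+$.

For (ii), note that $|(X-\theta)^+-Y+\epsilon I|\le|\epsilon|\,1\{|X-c|\le|\epsilon|\}$. For small $|\epsilon|$ this gives
$$\Lambda_\theta(H)=\mu-\Delta(\epsilon)-\sigma\mathbf n\cdot H+\tau H_0\epsilon+O(|H|\epsilon^2).$$
Outside any fixed neighborhood of $\epsilon=0$, the function $\Delta$ is bounded away from zero. There $\Lambda_\theta(H)\le\mu-\sigma\mathbf n\cdot H$ for all small $H$. ∎

### C.2. An Upper Bound for All Mechanisms

We first construct a vector field on $\mathbb R^3$. Let $\mathcal S=\{z:\mathbf n\cdot z\ge-t\}$. This half-space corresponds to the customers who accept the fee $p$. Set
$$\ell=-\frac{t+\rho z_0+bz_2}a,\qquad s=\frac{t+\rho z_0}{\bar\rho},\qquad Q(z_0,z_2)=\frac{\phi(z_0)\phi(z_2)\phi(\ell)}{a\,\phi(t)} .$$
Thus $\mathcal S=\{z_1\ge\ell\}$. Completing squares shows that $\nu(z_0)=\phi(z_0)\phi(s)/(\bar\rho\,\phi(t))$. It also shows that $Q(z_0,\cdot)/\nu(z_0)$ is the normal density with mean $-bs/\bar\rho$ and variance $a^2/\bar\rho^2$.

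Choose a smooth $\chi$, supported in some interval $[-L,L]$, with $0\le\chi\le1+\delta$ and $\int\chi\phi=1$. Put $\Xi(y)=\int_y^\infty\chi\phi$. Define $v=(v_0,v_1,v_2)$ by
$$v_0=\chi(z_1)\,\frac{F_\nu(z_0)-\Phi(z_0)}{\phi(z_0)},\qquad 
v_1=\frac{\phi(\ell)\,\Xi(z_1)}{a\phi(t)\phi(z_1)}+\frac{1-\Phi(z_1)-\Xi(z_1)}{\phi(z_1)},$$
$$v_2=\frac{\chi(z_1)}{\phi(z_0)\phi(z_2)}\int_{-\infty}^{z_2}\big(Q(z_0,y)-\nu(z_0)\phi(y)\big)\,dy .$$
Let $R=(1-2\delta)t/\sqrt{1-a^2}$. Let $\omega(z)$ be a fixed smooth nonincreasing function of $|z|-R$, equal to $1$ for $|z|\le R$ and to $0$ for $|z|\ge R+1$. Finally, set
$$H=N^{-1/2}\omega v,\qquad D=\sqrt N\,(z\cdot H-\operatorname{div}H).$$

**Lemma C3.** *For large $N$ the following hold.*

*(i) $H$ and its first two derivatives are bounded by $Ct^2N^{-1/2}e^{|z|^2/2}1\{|z|\le R+1\}$.*

*(ii) Let $|z|\le R+1$. If $z_1\ge-L$, then $z\in\mathcal S$ and $H(z)=o(1)$ uniformly. If $z_1<-L$, then $H=\omega\frac{\mu h}{\sigma a}(0,1,0)$, where $-CN^{-1/2}\le h\le1$ on $\mathcal S$ and $h\ge1-CN^{-1/2}$ off $\mathcal S$.*

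*(iii) $|H|\le C$ on $\{\mathbf n\cdot z\ge-t-1/t\}$.*

*(iv) $D=1$ for $|z|\le R$. Also $|D|\le C\sqrt N$ on $\mathcal S$, and $D\le1$ off $\mathcal S$.*

*Proof.* Let $\phi_3$ be the standard normal density on $\mathbb R^3$. The densities $\nu$ and $Q$ are normal with covariances that do not depend on $N$. Hence $\phi_3v$ and its first two derivatives are uniformly bounded, which gives (i).

On the ball $|z|\le R+1$, both $|\rho z_0+bz_2|$ and $|\rho z_0|$ are at most $(1-\delta)t$. Thus $\ell\le-\delta t$ and $s\ge\delta t$.

For any normal density $g$ with mean $m\le0$ and variance at most $1$,
$$\frac1{\phi(x)}\Big|\int_{-\infty}^x(g-\phi)\Big|\le C\Big(\frac{g(x)}{\phi(x)}+e^{m^2/2}\Big).$$
For $x\le m$ or $x\ge0$, this follows by bounding the relevant tails by the densities. For $m\le x\le0$, bound the integral by $1$. Applying the inequality twice gives
$$|v_0|\le C\big(\sqrt N\phi(s)+e^{\rho^2t^2/2}\big),\qquad |v_2|\le C\sqrt N\big(\phi(\ell)+\phi(as/\bar\rho)\big).$$
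Both bounds are $o(\sqrt N)$. For $z_1\ge-L$ we also have $z_1>\ell$ and $|v_1|\le C(\sqrt N\phi(\ell)+1)=o(\sqrt N)$.

For $z_1<-L$ we have $v_0=v_2=0$, and $H$ has the stated form with
$$h=\frac{\phi(\ell)}{\phi(z_1)}-a\phi(t)\frac{\Phi(z_1)}{\phi(z_1)} .$$
The subtracted term lies in $[0,CN^{-1/2}]$. The first term is at most $1$ exactly when $z_1\ge\ell$, and it is bounded when $z_1\ge\ell-1/(at)$. This proves (ii) and (iii).

The three terms of $\operatorname{div}(\phi_3v)$ are
$$\begin{aligned}
\partial_0(\phi_3v_0)&=\chi(z_1)\phi(z_1)\big[\nu(z_0)\phi(z_2)-\phi(z_0)\phi(z_2)\big],\\
\partial_1(\phi_3v_1)&=\chi(z_1)\phi(z_1)\big[\phi(z_0)\phi(z_2)-Q\big]-\phi_3,\\
\partial_2(\phi_3v_2)&=\chi(z_1)\phi(z_1)\big[Q-\nu(z_0)\phi(z_2)\big].
\end{aligned}$$
They sum to $-\phi_3$, so $D=\omega-\nabla\omega\cdot v$. Within the ball, $|v|\le C\sqrt N$ on $\mathcal S$. Off $\mathcal S$ we have $v_0=v_2=0$, $v_1\ge0$ and $\partial_1\omega\ge0$. This proves (iv). ∎

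Now consider a mechanism with allocation $\alpha(x)\in[0,1]^N$ and customer utility $u(x)\ge0$. Incentive compatibility makes $u$ convex, with subgradient $\alpha$. The expected profit is
$$\Pi=\mathbb E\Big[\sum_i(X_i-c)\alpha_i-u\Big].$$
Given the other valuations, $\alpha_i$ is nondecreasing in $x_i$. Hence $\alpha_i=\int1\{x_i>\theta\}\,\varpi_i(d\theta)$ for almost every $x_i$, where $\varpi_i$ is a probability measure on $[0,\infty]$ that depends on $X_{-i}$. For a deterministic mechanism, $\varpi_i$ is a point mass.

Put
$$Z=N^{-1/2}\sum_j\xi(X_j),\qquad Z^i=Z-N^{-1/2}\xi(X_i),\qquad \mathcal R_N=N^{3\delta}+N^{1+2\delta}e^{-R^2/2}.$$
The bound on $a$ in Lemma C1 gives $\mathcal R_N=O(N^{\max\{0,\gamma'\}+C'\delta})$, where $C'$ depends only on $f$ and $c$.

**Lemma C4.** *Every mechanism with $\Pi\ge\mathrm{BSP}_N(1)$ satisfies*
$$\Pi\le G_N+\sum_i\mathbb E\int\Big(\tau H_0(Z^i)(\theta-c)-(1-o(1))\tfrac12f_c(\theta-c)^2\Big)^+\varpi_i(d\theta)+O(\mathcal R_N).\tag{C1}$$

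*Proof.* Let $W=\sum_iH(Z^i)\cdot\xi(X_i)$. Given $X_{-i}$, the utility $u$ equals $\int(X_i-\theta)^+\varpi_i(d\theta)$ plus a constant. Since $\xi$ is centered, we have the exact identity
$$\Pi=\sum_i\mathbb E\int\Lambda_\theta(H(Z^i))\,\varpi_i(d\theta)+\mathbb E[u(W-1)].\tag{C2}$$

**Step 1: the last term.** Proposition 1 gives $\mathbb Eu\le N\mu-\Pi=O(\sqrt{N\log N})$. The Doob martingale differences of $u$ are bounded in absolute value by $X_i+\mathbb EX$. Burkholder's inequality then gives $\|u\|_j\le C_j\sqrt{N\log N}$ for every $j$. The same bound holds for the tariff utility $u_0=(S-p)^+$.

The following event is therefore overwhelming:
$$u,u_0\le N^{1/2+\delta},\qquad\max_i|\xi(X_i)|\le N^{\delta/3},\qquad\Big|\sum_i\big(\xi(X_i)\xi(X_i)^\top-\mathrm{Id}\big)\Big|\le N^{1/2+\delta}.$$
The variables $u$, $u_0$, $W$ and $D(Z)$ have moments bounded by powers of $N$. By Cauchy–Schwarz, the complement of this event contributes $o(1)$ to the expectations in this step.

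On the event, expand $H(Z^i)$ about $Z$ to first order, and bound the remainder by Lemma C3(i). This gives
$$W=D(Z)+O\big(t^2N^{\delta-1/2}e^{|Z|^2/2}1\{|Z|\le R+2\}\big).$$
By Lemma A1, $\mathbb E[(u+u_0)|W-D(Z)|]\le N^{2\delta+o(1)}$. Now apply Lemma C3(iv) and the tail bound of Lemma A1. Since $u\ge0$, and $u_0$ vanishes when $Z\notin\mathcal S$, we obtain
$$\mathbb E[u(W-1)]\le C\mathcal R_N,\qquad\big|\mathbb E[u_0(W-1)]\big|\le C\mathcal R_N.\tag{C3}$$

**Step 2: the one-item terms.** We claim that, with $\epsilon=\theta-c$,
$$\Lambda_\theta(H(z))\le(\mu-\sigma\mathbf n\cdot H)1_{\mathcal S}+\big(\tau H_0\epsilon-(1-o(1))\tfrac12f_c\epsilon^2\big)^++CN^{-1/2}1_{\mathcal S^c}+C1\{|z|>R\}.\tag{C4}$$
For $|z|\le R$, use Lemma C3(ii). If $z_1\ge-L$ or $h<0$, then $z\in\mathcal S$ and Lemma C2(ii) applies. Otherwise Lemma C2(i) applies. For $|z|>R$, the field $H$ is bounded on $\mathcal S$, and Lemma C2(i) gives $\Lambda_\theta\le\mu$ off $\mathcal S$. This proves (C4).

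Since $\mathbb P(Z^i\notin\mathcal S)\le N^{-1/2+o(1)}$, the last two terms of (C4) contribute $O(\mathcal R_N)$ to (C2).

**Step 3: the leading term.** Let $U=\sigma\sqrt N(\mathbf n\cdot Z^1+t)$, so that $u_0=(U+Y_1-\mu)^+$. For every real $y$,
$$\big|(U+y)^+-(U+y)1\{U\ge0\}\big|\le|y|\,1\{|y|\ge|U|\}.$$
Hence $\mathbb E[\xi(X_1)u_0\mid X_{-1}]$ equals $\sigma\mathbf n\,1\{U\ge0\}$ up to a bounded error. When $|U|>\log^2N$, this error is smaller than every power of $N$. The event $|U|\le\log^2N$ has probability at most $N^{-1+o(1)}$ by Lemma A1, and $H(Z^1)$ is bounded on it by Lemma C3(iii). By symmetry,
$$\mathbb E[u_0W]=N\,\mathbb E[\sigma\mathbf n\cdot H(Z^1);Z^1\in\mathcal S]+O(\mathcal R_N).$$
Together with (C3), this gives
$$N\,\mathbb E[\mu-\sigma\mathbf n\cdot H(Z^1);Z^1\in\mathcal S]=N\mu\,\mathbb P(Z^1\in\mathcal S)-\mathbb Eu_0+O(\mathcal R_N).$$
The right side is at most $G_N+O(\mathcal R_N)$. This follows from Lemma A1 applied to $\mathcal S^c$ and from $\mathbb Eu_0\ge\mathbb E[S-p]=\sigma\sqrt Nt$. Substituting (C3), (C4) and this bound into (C2) proves the lemma. ∎

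**Lemma C5.** *The sum in (C1) is at most $((1+\delta)^2+o(1))\Gamma_N$. For fixed $A$, the events $|Z^i_0-x_*|>A$ contribute at most $\big((1+\delta)^2\int_{|y|>A}\phi_*+o(1)\big)\Gamma_N$ to it.*

*Proof.* Maximize over $\theta$. At $Z_0^i=x$, the integrand is at most
$$(1+o(1))\,\frac{(1+\delta)^2\tau^2}{2f_cN}\,\frac{(F_\nu(x)-\Phi(x))^2}{\phi(x)^2}\,1\{|x|\le R+1\}.$$
We claim that, uniformly in $x$,
$$\frac{\tau^2}{2f_c}\,\frac{(F_\nu(x)-\Phi(x))^2}{\phi(x)}\le(1+o(1))\Gamma_N\phi_*(x-x_*)+o(\Gamma_N/t).\tag{C5}$$
For $x\le0$ we have $(F_\nu-\Phi)^2/\phi\le F_\nu^2/\phi+C$. There are four ranges.

- For $x\le x_*+\sqrt t$, the Mills bound gives $F_\nu\le(1+o(1))\nu/\lambda$. Apply (1).
- For $x_*+\sqrt t\le x\le-\rho t$, we have $F_\nu\le C\nu$. By (1), the left side of (C5) is $O(1+t^2\Gamma_N\phi_*(\sqrt t))$.
- For $-\rho t\le x\le0$, the left side is $O(e^{\rho^2t^2/2})$, and $\rho^2/2<\gamma$.
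- For $x\ge0$, the left side is bounded, because $0\le F_\nu-\Phi\le1-\Phi$.

This proves (C5). The variable $Z_0^i$ lies on a lattice of span $1/(\tau\sqrt N)$. By the de Moivre–Laplace theorem, its point masses are $(1+o(1))\phi(x)/(\tau\sqrt N)$, uniformly for $|x|\le R+1$. Summing (C5) over this range proves both claims. ∎

### C.3. A Lower Bound from Lotteries

**Lemma C6.** *If $\gamma'>0$, then $\mathrm{OPT}_N\ge G_N+N^{\gamma'-o(1)}$.*

*Proof.* Fix $a_1\in(0,1)$ with $a_1^2>\mathcal E\bar\rho^2$, and write $w[g]=\mathbb E[(X-c)g'(X)]$. We first find a function
$$g(x)=d_0(x-c)^++\sum_{l\ge1}d_l(x-\theta_l)^+,$$
with finitely many terms, $d_0\in\mathbb R$ and $d_l\ge0$ for $l\geq1$, such that
$$w[g]>\frac{\mu}{\sigma a_1}\sqrt{\operatorname{Var}g(X)}.\tag{C6}$$
Take a nearly optimal $\tilde g$ in the definition of $\mathcal E$, centered under the law of $Y_+$. The function $\tilde g(x-c)1\{x>c\}$ satisfies (C6), with the derivative taken away from $c$. Replace its jump at $c$ by a short linear ramp, to the left of $c$ if the jump is upward and to the right if it is downward. The result has the required form, and (C6) persists when the ramp is short enough.

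Write $g-\mathbb Eg=b_1(Y-\mu)/\sigma+b_2\zeta$, where $b_2>0$ and $\zeta$ is centered, has unit variance and is uncorrelated with $Y$. The residual is nonzero by (C6). Put $\beta=\sigma w[\zeta]/\mu$. Then (C6) reads
$$b_1+b_2\beta>\sqrt{b_1^2+b_2^2}\,\big/\,a_1.$$
This forces $\beta>0$ and $1+\beta^2>a_1^{-2}$. Hence $t_2=ta_1/\sqrt{1-a_1^2}$ satisfies $\beta t_2>t$.

For a small fixed $\eta\in(0,t_2/t)$, set
$$U_1=\frac{S-p}{\sigma\sqrt N},\qquad U_2=\frac1{\sqrt N}\sum_i\zeta(X_i)-t_2,\qquad u=\sigma\sqrt N\max\Big\{0,\;U_1,\;\frac{U_1+\eta U_2}2\Big\}.$$
When $\eta$ is small, $\frac12((x-c)^++\eta\sigma\zeta(x))$ is convex with slopes in $[0,1]$, and $u(0)=0$. Thus $u$ is the utility function of a feasible mechanism, whose allocation is a subgradient of $u$.

Outside the wedge $|U_1|<\eta U_2$, this mechanism agrees almost surely with the tariff with fee $p$. On the wedge, within an overwhelming event, its realized profit is
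$$\tfrac12\sum_i\big(Y_i+\eta\sigma(X_i-c)\zeta'(X_i)\big)-u=\tfrac12N\mu\,(1+\eta\beta+o(1)).$$
Let $P_+$ and $P_-$ be the probabilities of the halves of the wedge with $U_1\ge0$ and $U_1<0$. The tariff earns $p\sim N\mu$ on the first half and nothing on the second. The gain over the tariff is therefore
$$\tfrac12N\mu\big[(1+\eta\beta+o(1))P_--(1-\eta\beta+o(1))P_+\big]+o(1).$$

The approximating normal density of $(U_1,U_2)$ is $\phi(t)\phi(t_2)\exp\{tU_1-t_2U_2-(U_1^2+U_2^2)/2\}$. On each half of the wedge it is largest at the apex. Lemma A1, and dominated convergence after rescaling by $t$, give
$$P_\pm\sim\frac{\eta\,\phi(t)\phi(t_2)}{t_2(t_2\mp\eta t)} .$$
Up to an additive $o(1)$, the gain is thus
$$(1+o(1))\,N\mu\,\phi(t)\phi(t_2)\,\frac{\eta^2(\beta t_2-t)}{t_2(t_2^2-\eta^2t^2)}.$$
This is positive and has order $N^{1-1/(2(1-a_1^2))}/\log N$. Use (A1) and let $a_1^2$ decrease to $\mathcal E\bar\rho^2$. ∎

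### C.4. Proofs of the Theorems

*Proof of Theorem 2.* Since $0<\rho<1$ and $\mathcal E>0$, we have $0<\max\{\gamma,\gamma'\}<1/2$. For every small $\delta>0$, Lemmas C4 and C5 give
$$\mathrm{OPT}_N\le G_N+\big((1+\delta)^2+o(1)\big)\Gamma_N+O\big(N^{\max\{0,\gamma'\}+C'\delta}\big).$$
Theorem 1 gives $\mathrm{OPT}_N\ge\mathrm{BSP}_N\ge G_N+(1-o(1))\Gamma_N$. Together with Lemma C6 and Proposition 1, these bounds prove (a).

If $\mathcal E>1/2$, then $\gamma'<\gamma$, so the last term of the upper bound is $o(\Gamma_N)$ for small $\delta$. Letting $\delta\to0$ proves (b). ∎

*Proof of Theorem 3.* The lower bound follows from Proposition 1. For the upper bound, fix $\delta$ so small that $\mathcal R_N=o(\Gamma_N)$. Apply (C1) to a menu of at most $m_N$ sizes that earns at least $\mathrm{BSP}_N(1)$. Ties have probability zero, so we may break them deterministically. Each $\varpi_i$ is then a point mass at a threshold $\theta_i(X_{-i})$.

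Fix $A>0$ and $\eta\in(0,1)$. Suppose that $Z_0^i=x$ with $|x-x_*|\le A$, and write $\epsilon^*=\epsilon^*(x)$. By (2), $0\le\tau H_0\le2f_c\epsilon^*$. The integrand in (C1) is therefore at most
$$\Big(2f_c\epsilon^*(\theta_i-c)^+-\tfrac14f_c(\theta_i-c)^2\Big)^+ .$$
This never exceeds $4f_c\epsilon^{*2}$. It is at most $2\eta f_c\epsilon^{*2}$ unless $\theta_i$ lies in the interval $B=(c+\eta\epsilon^*,\,c+8\epsilon^*)$.

Call $x$ *covered* if some offered size $k$ satisfies
$$\eta/2\le\frac{Nq-k}{Nf_c\,\epsilon^*(x)}\le9 .$$
By (2), each size covers an interval of length $O(1/\lambda)$. The covered set is thus contained in at most $m_N$ intervals of total length $o(1)$. By (1) and the de Moivre–Laplace theorem, it contributes $o(\Gamma_N)$ to (C1).

We claim that $\mathbb P(\theta_i\in B\mid Z_0^i=x)=o(1)$, uniformly over uncovered $x$. Among the other $N-1$ valuations, let $n_1$ lie above $B$ and let $n_2$ lie in $B$. The conditioning fixes the number of them above $c$ at $Nq+O(\sqrt{N\log N})$, and $N\epsilon^*$ is of larger order than $\sqrt{N\log N}$. Hence, with conditional probability $1-o(1)$,
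$$Nq-n_1\sim8Nf_c\epsilon^*,\qquad Nq-n_1-n_2\sim\eta Nf_c\epsilon^* .$$
In that case no offered size lies in $[n_1,\,n_1+n_2+1]$.

Condition further on which of the other items lie in $B$, and on the values of those that do not. Let $\Sigma$ be the sum of the $n_2$ values in $B$. For $X_i\in B$, the best bundle of each offered size contains either all of the items in $B$ or none of them. The customer's utility is then
$$\max\{A_0,\;A_1+X_i+\Sigma\},$$
where $A_0$ and $A_1$ are fixed by the conditioning ($A_1=-\infty$ if no size contains these items). He receives item $i$ only on the second branch. Thus $\theta_i\in B$ requires $A_0-A_1-\Sigma\in B$.

The variable $\Sigma$ is a sum of $n_2\to\infty$ i.i.d. terms whose density is within a constant factor of the uniform density on $B$. By the Berry–Esseen theorem, it falls in a given interval of length $|B|$ with probability $O(n_2^{-1/2})$. This proves the claim.

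Combining these estimates with (1) and Lemma C5, the sum in (C1) is at most
$$\Big(4\eta+(1+\delta)^2\int_{|y|>A}\phi_*+o(1)\Big)\Gamma_N .$$
Let $\eta\to0$ and $A\to\infty$. ∎
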